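# TIGHT MATRIX–VECTOR COMPLEXITY OF STRONG BRANCHING FOR SPARSE LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branch-and-bound for cardinality-constrained ridge-logistic regression can choose a branch by refitting the model with each candidate feature excluded. We ask how many products with the design matrix are needed to certify all of these refits. For $p$ features of at most unit scale, ridge parameter $\lambda$, and tolerance $\varepsilon$, the answer is $\Theta(\min\{p,\,p^{1/3}\lambda^{-1}\varepsilon^{-2/3}\})$. More generally, certifying every exclusion of at most $d$ features takes $\Theta_d(\min\{p,\,(p/\lambda)^{1/3}(\lambda\varepsilon)^{-2d/3}\})$ products. No logarithmic factors are hidden. The upper bound is deterministic. The lower bound covers every adaptive randomized algorithm whose pruning bounds are always valid.

## 1 INTRODUCTION

Exact sparse classification spends much of its effort on continuous problems that differ in only a few features. Strong branching is an extreme case, since it solves many children of a node before committing to one split. These children share their data, so their joint cost may be far below the sum of their separate costs.

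Let $X\in\mathbb R^{n\times p}$ and $y\in\{0,1\}^n$. For a mask $D\subseteq[p]$ of permitted features, define

$$\phi(D)=\min_{\operatorname{supp}(\theta)\subseteq D}f_n(\theta),\qquad f_n(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{(1-2y_i)(X\theta)_i}\big)+\frac\lambda2\|\theta\|^2. \tag{1}$$

Anonymous (2026) uses (1) as a node relaxation. That method evaluates a small pool of candidate exclusions in one GPU batch and corrects each inexact objective into a valid lower bound. Its dominant operations are products with $X$ and $X^\top$, and each candidate consumes two per iteration.

We ask how many products are necessary when *every* feature is a candidate, and when the search looks several levels ahead.

### 1.1 Related work

**Branching and exact sparse optimization.** Bounds from feature deletion go back to Furnival & Wilson (1974). Strong branching and its look-ahead variants are standard in integer programming (Achterberg et al., 2005; Glankwamdee & Linderoth, 2011), and Dey et al. (2021) analyze the size of strong-branching trees. GPU methods batch linear-programming children (Blin et al., 2026) or sparse-model nodes (Liu & Lodi, 2026). OKRidge ranks branches by the loss from zeroing a coefficient (J. Liu et al., 2023). We use a bound on that loss to decide which children need a refit.

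**Solvers with few products.** Karmarkar et al. (2025) solve a single composite game by moving large directions of the matrix into an explicit model whenever a step exposes them. Their count scales as the $2/3$ power of the Frobenius norm. Our Lemma 3 adapts their method, with a splitting step in the style of Tseng (2000), and retains the model across masks. Solving the children separately would cost at least one product per child.

**Query lower bounds.** Randomized lower bounds are known for one regression problem or linear system (Braverman et al., 2020; Y. Liu et al., 2023; Dereziński et al., 2026). They are also known for several eigenvectors and for low-rank approximation (Simchowitz et al., 2018; Zhang et al., 2026). We use Gaussian conditioning as in Braverman et al., and an indistinguishability argument in the tradition of Nemirovski & Yudin (1983). We know of no earlier determination of the product complexity of strong branching.

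### 1.2 Contributions and scope

We determine this complexity jointly in $p$, $\lambda$, and $\varepsilon$, at every fixed depth. The upper bound shows that only $O_d((\lambda\varepsilon)^{-d})$ descendants need a refit. The lower bound uses the nonlinearity of the sigmoid to encode a different right-hand side of a linear system in each of that many descendants.

We count products with the design and treat other arithmetic as free and exact. The results do not concern wall-clock time or methods that sample rows or entries. Proofs appear in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Also, $\|v\|_H^2=v^\top Hv$, and $A_D$ consists of the columns of $A$ indexed by $D$.

## 2 CERTIFIED STRONG BRANCHING

### 2.1 Access model and requirements

A design is *admissible* if each column satisfies $\|X_j\|^2\le n$. An algorithm knows $n,p,y,\lambda,\varepsilon$ and may adaptively request products $Xv$ or $X^\top u$.

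Take the current mask to be $[p]$. Including a feature does not change the mask until the sparsity budget is exhausted. The nonterminal masks within $d$ levels therefore have the form $I^c$ with $|I|\le d$. For each such $I$, the algorithm must return a vector $\theta^I$ vanishing on $I$ and a number $\hat\ell_I$, subject to two requirements.

**(S1) Validity.** For every admissible design and every outcome of the algorithm's random choices, $\hat\ell_I\le\phi(I^c)$.

**(S2) Accuracy.** For every admissible design, with probability at least $2/3$, all $I$ satisfy $f_n(\theta^I)-\hat\ell_I\le\varepsilon$.

Requirement (S1) ensures that pruning is never wrong. Let $Q_d(p,\lambda,\varepsilon)$ be the smallest product budget that suffices for all $n$. Full strong branching is the case $d=1$.

### 2.2 A tight product count

**Theorem 1 (Cost of look-ahead).** *For each $d\ge1$ there are $\varepsilon_0,p_0>0$ such that, for $0<\lambda\le1/8$, $0<\varepsilon\le\varepsilon_0$, and $p\ge p_0$,*

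$$Q_d(p,\lambda,\varepsilon)=\Theta_d\!\left(\min\Big\{p,\ \Big(\frac p\lambda\Big)^{1/3}(\lambda\varepsilon)^{-2d/3}\Big\}\right). \tag{2}$$

*A deterministic algorithm attains the upper bound.*

For fixed $\lambda,\varepsilon,d$, all $\Theta(p^d)$ descendants can be certified with $O(p^{1/3})$ products. However, polynomial dependence on $1/\varepsilon$ is unavoidable, although each relaxation alone can be solved at a linear rate. When $p\lesssim\lambda^{-1/2}(\lambda\varepsilon)^{-d}$, reading the whole design is optimal up to a constant.

**Corollary 2 (Candidate pools).** *Fix a sufficiently small $\varepsilon$, and let $\lambda\le1/8$. For $b\le p$ larger than an absolute constant, certifying $b$ specified single-feature exclusions takes*

$$\Theta_\varepsilon\big(\min\{p,\ (p/\lambda)^{1/3}\min(b,1/\lambda)^{2/3}\}\big)$$

*products.*

In the worst case, a pool of order $1/\lambda$ candidates thus costs as much as all $p$ candidates.

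### 2.3 Normalization and dual bounds

Set $x=\sqrt\lambda\,\theta$, $A=\operatorname{diag}(2y-1)X/(2\sqrt{n\lambda})$, and $K=1/(4\lambda)\ge2$. Admissibility becomes $\|A_j\|^2\le K$, and the objective becomes

$$F(x)=h(Ax)+\tfrac12\|x\|^2,\qquad h(u)=\frac1n\sum_i\psi(\sqrt n\,u_i),\qquad \psi(t)=\log2-t+\log\cosh t.$$

The function $h$ is convex and $1$-smooth, with infimum zero. With $h^*$ its convex conjugate, every $\alpha\in\mathbb R^n$ gives a valid bound

$$\ell_D(\alpha)=-h^*(-\alpha)-\tfrac12\|A_D^\top\alpha\|^2\le\phi(D).$$

Taking $\alpha=-\nabla h(Ax)$ gives the residual correction of Anonymous (2026). At the optimum, this choice satisfies $x_D=A_D^\top\alpha$ and attains $\phi(D)$. For $x$ supported on $D$, write $\operatorname{gap}_D(x,\alpha)=F(x)-\ell_D(\alpha)$.

## 3 LOOK-AHEAD WITH A SHARED MODEL

**Lemma 3 (Shared solver).** *Fix $\tau\ge1$. Given a mask, a pair with finite gap, and $R\ge1$, a deterministic procedure reduces the gap by a factor $R$ in $\lceil4\tau\log(2+R)\rceil$ accepted steps. Each accepted or rejected step uses four products. Over any sequence of calls, with arbitrary masks, at most $pK/\tau^2$ steps are rejected.*

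**Lemma 4 (Deleting coefficients).** *Let $x$ be supported on $D$. Obtain $x'$ by zeroing a set $I\subseteq D$ with $|I|\le d$. Then*

$$\operatorname{gap}_{D\setminus I}(x',\alpha)\le F(x')-\ell_D(\alpha)\le2\operatorname{gap}_D(x,\alpha)+2dK\|x_I\|^2.$$

**Algorithm 1** Certified look-ahead

1. Set $\varrho=\varepsilon/(4d^2K)$. Solve the root to gap $\varepsilon/4$, starting from $(0,0)$.
2. At a solved node with coefficients $x$, call feature $j$ *heavy* if $x_j^2>\varrho$.
3. At each solved node of depth less than $d$, solve every heavy exclusion to gap $\varepsilon/4$. Start from the parent's pair with $x_j$ zeroed.
4. Given $I$, descend from the root by excluding heavy members of $I$ until none remains. Return the last node's dual bound and its coefficients zeroed on $I$.

The ridge term limits each node to $O_d(K/\varepsilon)$ heavy features. With $J=(K/\varepsilon)^d$, the total cost is $O_d(J\tau+pK/\tau^2)$. Balancing the terms gives (2). Appendix A supplies the details.

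## 4 A MATCHING LOWER BOUND

### 4.1 What a valid bound reveals

The *left span* of a run is the span $\mathcal U$ of the vectors that it multiplies by the transpose. An algorithm need not use duality, but an accurate valid bound forces its left span to approximate the dual optimum.

**Lemma 5 (Valid bounds contain dual vectors).** *Suppose $A$ is admissible and $D$ contains at least $p/2$ zero columns. Suppose an algorithm satisfying (S1) makes at most $p/4$ products and returns $\hat\ell$ for $D$. Let $\alpha$ be the dual optimum and $H=I+A_DA_D^\top$. Then*

$$\min_{\alpha'\in\mathcal U}\|\alpha-\alpha'\|_H^2\le10\,(\phi(D)-\hat\ell).$$

For integers $J,L\ge1$ and $m\ge JL$, let $G$ be an $m\times m$ standard Gaussian matrix. Define

$$\Lambda=\operatorname{diag}(L^{-1/2}I_J,\ I_{m-J}),\qquad M=\frac L{\sqrt m}\Lambda G,\qquad W=I+MM^\top. \tag{3}$$

**Proposition 6 (A hard Gaussian block).** *There is an absolute $c_0\in(0,1)$ with the following property. For each integer $1\le q\le c_0JL$, there is $m\in[JL,2JL]$ such that any algorithm making $q$ products with $M$ or $M^\top$ has probability at most $0.3$ of having in its left span vectors satisfying*

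$$\|v_i-W^{-1}e_i\|_W\le1/80,\qquad i=1,\dots,J. \tag{4}$$

### 4.2 A design with nonlinear suppressors

Identify a function $a$ on the samples with the vector $(a(i)/\sqrt n)_i$. Inner products then become sample expectations, and $-\nabla h(a)=1-\tanh a$.

Let $r$ be the odd member of $\{d+1,d+2\}$. Fix an integer $B$, put $J=\binom Bd$, and list the $d$-subsets of $[B]$ as $I_1,\dots,I_J$.

A fraction $1-\mu$ of the samples are identical and called *common*. The remaining *rare* samples are uniform over independent signs

$$\zeta_1,\dots,\zeta_{r-d},\qquad \xi_1,\dots,\xi_B,\qquad \omega_{J+1},\dots,\omega_m.$$

For rational $\mu$, a finite sample realizes this distribution. Write $Z=\sum_l\zeta_l$ and $\bar\xi=B^{-1}\sum_j\xi_j$. The design has three kinds of columns.

**Selectors.** For $j\in[B]$ and a small constant $\gamma>0$, set

$$A_j=\begin{cases}B^{-1/2}&\text{on common samples},\\ \gamma\{B^{-1/2}Z+B^{1/2}(\xi_j-\bar\xi)\}&\text{on rare samples}.\end{cases}$$

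**Gaussian columns.** Let $\chi_i=\prod_l\zeta_l\prod_{j\in I_i}\xi_j$ for $i\le J$, and $\chi_i=\omega_i$ otherwise. Let column $i$ of $\Psi$ equal $\mu^{-1/2}\chi_i$ on rare samples and zero on common samples. These columns are orthonormal and orthogonal to the selectors. Include $\lceil4L^2/K\rceil$ copies of each column of $\Psi M$, divided by $\lceil4L^2/K\rceil^{1/2}$. Together they contribute $\Psi MM^\top\Psi^\top$ to $AA^\top$.

**Padding.** All other columns are zero.

**Lemma 7 (Each descendant encodes a linear system).** *There are $\gamma,B_0,C_1$, depending only on $d$, such that the following holds for $B\ge B_0$, $C_1\varepsilon\le\mu\le1/2$, and every $M$. For each $i\le J$, the dual optimum $\alpha$ of the mask $I_i^c$ satisfies*

$$\|\Psi^\top\alpha/a_i-W^{-1}e_i\|_W\le0.008$$

*for some scalar $a_i$ with $a_i^2\ge10^6\varepsilon$.*

At the root, the terms $\xi_j-\bar\xi$ cancel. Excluding $I_i$ breaks the cancellation and leaves a rare-sample margin nearly proportional to $Z-\sum_{j\in I_i}\xi_j$. These margins span at most $B+1$ dimensions. Applying $\tanh$ creates the interaction $\chi_i$, so the dual vectors reach $\binom Bd$ orthogonal directions. Each direction supplies one right-hand side in (4).

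## 5 CONCLUSION

We determined the worst-case number of design products needed for certified strong branching at every fixed depth. Sharing work across masks gives cube-root dependence on the number of features, at an unavoidable polynomial cost in the tolerance.

Our hard instances have very large sample size, and we have not optimized constants or run experiments. The lower bound does not cover uncertified estimates of branch values, or selecting a best branch without bounding the others.

## REFERENCES

T. Achterberg, T. Koch, and A. Martin. Branching rules revisited. *Operations Research Letters*, 2005.

Anonymous. GPU-accelerated branch-and-bound and conditional screening for sparse logistic regression. Submission to ICLR 2027, 2026.

N. Blin, S. Gualandi, C. Maes, A. Lodi, and B. Stellato. Batched first-order methods for parallel LP solving in MIP. arXiv:2601.21990, 2026.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

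M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

S. S. Dey, Y. Dubey, M. Molinaro, and P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754, 2021.

G. M. Furnival and R. W. Wilson. Regressions by leaps and bounds. *Technometrics*, 1974.

W. Glankwamdee and J. Linderoth. Lookahead branching for mixed integer programming. *INFORMS Computing Society Conference*, 2011.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

J. Liu and A. Lodi. From sequential nodes to GPU batches: Parallel branch and bound for optimal $k$-sparse GLMs. arXiv:2605.22188, 2026.

J. Liu, S. Rosen, C. Zhong, and C. Rudin. OKRidge: Scalable optimal $k$-sparse ridge regression. *NeurIPS*, 2023.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

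A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 2006.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 2000.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## A UPPER-BOUND PROOFS

### A.1 The shared solver

*Proof of Lemma 3.* Maintain an explicit matrix $\tilde A$, initially zero and retained between calls. Put $E=A-\tilde A$. On $\mathbb R^D\times\mathbb R^n$, define

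$$\mathcal L(x,\alpha)=\tfrac12\|x\|^2-\alpha^\top A_Dx-h^*(-\alpha),\qquad S(x,\alpha)=(-E_D^\top\alpha,\ E_Dx).$$

The map $S$ is skew-symmetric. Let $\tilde{\mathcal L}$ be $\mathcal L$ with $\tilde A$ in place of $A$. Set $\Gamma(w,z)=\mathcal L(w_x,z_\alpha)-\mathcal L(z_x,w_\alpha)$, so that $\operatorname{gap}_D(w)=\max_z\Gamma(w,z)$.

*Step 1.* Given $z_t$, compute $c=z_t-Sz_t/\tau$. Without further products, find the saddle point $w_t$ of

$$\tilde{\mathcal L}(x,\alpha)+\tfrac\tau2\|x-c_x\|^2-\tfrac\tau2\|\alpha-c_\alpha\|^2.$$

Put $\delta=z_t-w_t$, and compute $E\delta_x$ and $E^\top\delta_\alpha$, extending $\delta_x$ by zeros.

If $\|E\delta_x\|>\tau\|\delta_x\|$, reject the step and add $Evv^\top$ to $\tilde A$, where $v=\delta_x/\|\delta_x\|$. Otherwise, if $\|E^\top\delta_\alpha\|>\tau\|\delta_\alpha\|$, reject it and add $uu^\top E$, where $u=\delta_\alpha/\|\delta_\alpha\|$. After a rejection, retry from $z_t$. Each rejection decreases $\|E\|_F^2$ by more than $\tau^2$, and initially $\|E\|_F^2\le pK$.

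In the remaining case, accept and set $g=\tau\delta-S\delta$ and $z_{t+1}=z_t-g/(2\tau)$.

*Step 2.* The optimality conditions for $w_t$ and strong convexity–concavity give

$$\Gamma(w_t,z)\le\langle\tau(c-w_t)+Sw_t,\,w_t-z\rangle-\tfrac12\|w_t-z\|^2=\langle g,w_t-z\rangle-\tfrac12\|w_t-z\|^2.$$

In an accepted step, $\langle g,\delta\rangle=\tau\|\delta\|^2$ and $\|g\|^2\le2\tau^2\|\delta\|^2$. Hence

$$\tau\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2\big)\ge\langle g,w_t-z\rangle+\tfrac\tau2\|\delta\|^2.$$

Since $\|\delta\|^2+\|w_t-z\|^2\ge\frac12\|z_t-z\|^2$ and $\tau\ge1$,

$$\Gamma(w_t,z)\le\tau\big(\rho\|z_t-z\|^2-\|z_{t+1}-z\|^2\big),\qquad\rho=1-\frac1{4\tau}.$$

This inequality does not involve $\tilde A$.

*Step 3.* Average $T$ accepted points with weights proportional to $\rho^{-t-1}$. Convexity and telescoping show that the average $\bar w$ satisfies

$$4(\rho^{-T}-1)\,\Gamma(\bar w,z)\le\|z_0-z\|^2.$$

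Let $z^\star$ be the saddle point of $\mathcal L$, and let $\hat z$ maximize $\Gamma(\bar w,\cdot)$. Strong concavity and $\Gamma(\bar w,z^\star)\ge0$ give $\|\hat z-z^\star\|^2\le2\operatorname{gap}(\bar w)$. Also, $\|z_0-z^\star\|^2\le2\Gamma(z_0,z^\star)\le2\operatorname{gap}(z_0)$. Taking $z=\hat z$ yields

$$(\rho^{-T}-2)\operatorname{gap}(\bar w)\le\operatorname{gap}(z_0).$$

The claim follows from $\rho^{-T}\ge e^{T/(4\tau)}$. □

### A.2 Deletion and the total count

*Proof of Lemma 4.* The first inequality holds because $\ell_{D\setminus I}\ge\ell_D$. For $v=x-x'$, smoothness gives

$$F(x-v)+F(x+v)\le2F(x)+\|v\|^2+\|Av\|^2.$$

Now use $F(x+v)\ge\ell_D(\alpha)$, $\|Av\|^2\le dK\|v\|^2$, and $dK\ge1$. □

*Proof of the upper bound in Theorem 1.* Assume $\varepsilon\le1$ and set $J=(K/\varepsilon)^d$. If $J^{2/3}(pK)^{1/3}\ge p$, read $A$ with $p$ products. Otherwise $J<p$, and we run Algorithm 1 with $\tau=(pK/J)^{1/3}\ge1$.

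Each output zeroes at most $d$ nonheavy coefficients. By Lemma 4, its gap is at most $\varepsilon/2+2d^2K\varrho=\varepsilon$. Its bound is valid because exclusions cannot decrease $\phi$.

The root starts with gap $\log2$ and needs $O(\tau/\varepsilon)$ accepted steps. Every solved node has $\|x\|^2\le2(\log2+\varepsilon/4)<2$, so it has at most $2/\varrho$ heavy features.

By Lemma 4, the child for a heavy $j$ starts with gap at most $\varepsilon x_j^2/\varrho$. Lemma 3 with $R=4x_j^2/\varrho$ solves it in $O(\tau x_j^2/\varrho)$ accepted steps. All children of one node therefore need $O(\tau/\varrho)$ such steps.

There are $O_d(\varrho^{-(d-1)})$ solved nodes of depth less than $d$, and evaluating a dual bound takes one product. The total is

$$O_d(J\tau+pK/\tau^2)=O_d\big(J^{2/3}(pK)^{1/3}\big).\qquad\square$$

## B THE GAUSSIAN BLOCK

For $s>0$ and an injective linear map $Y$ with singular values $\sigma_j(Y)$, define

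$$\Phi_s(Y)=\sum_j\log\big(1+s/\sigma_j(Y)^2\big)\ge0.$$

Let $\bar\Phi_s(m)=\mathbb E\,\Phi_s(G)$ for a standard Gaussian $m\times m$ matrix $G$.

### B.1 Spectral estimates

**Lemma 8.** *If $sm\ge1$, then $\mathbb E\operatorname{tr}(GG^\top+sI)^{-1}\le2\sqrt{m/s}$ and $\bar\Phi_s(m)\le20\sqrt{sm}$.*

*Proof.* Put $R=(GG^\top+sI)^{-1}$. Gaussian integration by parts in $\sum_{ij}G_{ij}(RG)_{ij}=m-s\operatorname{tr}R$ gives

$$m-s\,\mathbb E\operatorname{tr}R=s\,\mathbb E(\operatorname{tr}R)^2-\mathbb E\operatorname{tr}(R^2GG^\top).$$

Since $\operatorname{tr}(R^2GG^\top)\le\operatorname{tr}R$, the mean $t=\mathbb E\operatorname{tr}R$ satisfies $st^2\le m+t$. Thus $t\le\sqrt{m/s}+1/s\le2\sqrt{m/s}$.

The derivative of $\bar\Phi_s$ in $s$ is $t$. Integrating from $1/m$ reduces the second claim to $\bar\Phi_{1/m}(m)\le16$.

Sankar et al. (2006) prove $\mathbb P\{\|G^{-1}\|\ge u\sqrt m\}\le2.35/u$ for all $u>0$. The two smallest singular values therefore contribute at most

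$$2\int_0^\infty\frac{2.35}u\,\frac{2u}{1+u^2}\,du<15$$

in expectation. For $m\ge3$, let $G'$ consist of the first $m-2$ rows. By interlacing and the inverse-Wishart mean, the other singular values contribute at most $m^{-1}\mathbb E\operatorname{tr}(G'G'^\top)^{-1}=(m-2)/m$. □

### B.2 A potential for adaptive products

**Lemma 9.** *An algorithm making $q<m$ products with $G$ or $G^\top$ has a left span $\mathcal U$ satisfying*

$$\mathbb E\,\Phi_s(G^\top|_{\mathcal U})\le\bar\Phi_s(m)-\bar\Phi_s(m-q).$$

*Proof.* Fix the random choices. The subspace $\mathcal V_0=G^\top\mathcal U$ and the vectors multiplied by $G$ together span at most $q$ dimensions. Append products so that $G$ is known on a $q$-dimensional subspace $\mathcal V$ containing them.

Conditionally on this transcript, the compression of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian. This follows by induction: after a rotation determined by the past, each new product reveals at most one row or column of the current compression.

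Almost surely $G$ is invertible. Put

$$\mathcal V_1=\mathcal V\cap\mathcal V_0^\perp,\qquad\mathcal U_1=G\mathcal V_1\subseteq\mathcal U^\perp,\qquad\mathcal U_2=(\mathcal U\oplus\mathcal U_1)^\perp.$$

The transcript determines these spaces. With row blocks $(\mathcal U,\mathcal U_2,\mathcal U_1)$ and column blocks $(\mathcal V_0,\mathcal V^\perp,\mathcal V_1)$, the matrix $G$ is block lower triangular with square diagonal blocks. The first has the singular values of $G^\top|_{\mathcal U}$. The second is standard Gaussian of order $m-q$.

It remains to show that $\Phi_s(G)$ is at least the sum of $\Phi_s$ over the diagonal blocks. By Cauchy–Binet, $e^{\Phi_s(G)}$ is the sum of all squared minors of $\sqrt s\,G^{-1}$, including the empty minor. This matrix is also block triangular. A minor using equally many rows and columns from each block factors into minors of the diagonal blocks. Keeping only these terms proves the inequality, and taking expectations proves the lemma. □

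### B.3 Proof of Proposition 6

Set $C_0=2\cdot160^3$ and $s=C_0^2J/L$.

*Step 1.* Consider the $\lfloor JL/q\rfloor\ge JL/(2q)$ values $m=JL+q,\ JL+2q,\dots$ that do not exceed $2JL$. By Lemma 8, their increments $\bar\Phi_s(m)-\bar\Phi_s(m-q)$ sum to at most $30C_0J$. Choose $m$ with

$$\bar\Phi_s(m)-\bar\Phi_s(m-q)\le60C_0\,q/L. \tag{5}$$

*Step 2.* Let $g_i^\top$ be row $i\le J$ of $G$, and let $G_2$ contain the last $m-J$ rows. The minimum of $v^\top Wv$ over vectors whose first $J$ coordinates agree with $e_i$ is

$$t_i=1+\frac Lm\,g_i^\top\Big(I+\frac{L^2}mG_2^\top G_2\Big)^{-1}g_i.$$

Replacing $G_2$ by $G$ decreases the trace of this inverse by at most $J$. Independence and Lemma 8 thus give $\mathbb Et_i\le1+\frac Lm(J+2m/L)\le4$.

Cauchy–Schwarz gives $(W^{-1})_{ii}\ge1/t_i$. Let $E=[e_1,\dots,e_J]$. By Markov's inequality, Jensen's inequality, and Lemma 8, with probability at least $0.8$ both

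$$\sum_{i\le J}(W^{-1})_{ii}\ge\frac J{40},\qquad\operatorname{tr}E^\top(GG^\top+sI)^{-1}E\le\frac{20J}{\sqrt{ms}}. \tag{6}$$

*Step 3.* Suppose (4) and (6) hold. Put $V=[v_1,\dots,v_J]$, $V_0=E^\top V$, and $Y=\Lambda V$. Since $\|v_i\|_W\le2$,

$$\operatorname{tr}V_0\ge J/80,\qquad\|V_0\|_F\le2\sqrt J,\qquad\|G^\top Y\|_F^2\le4Jm/L^2.$$

Each product with $M$ is one product with $G$, and the columns of $Y$ lie in the resulting left span $\mathcal U$ for $G$. Let $P$ project onto the right singular vectors of $G^\top|_{\mathcal U}$ with singular value at most $\sqrt s$. Let $\kappa$ be its rank.

For $Y'=(I-P)Y$, we have $s\|Y'\|_F^2\le\|G^\top Y'\|_F^2\le\|G^\top Y\|_F^2$. Insert $(GG^\top+sI)^{\mp1/2}$ between $E^\top$ and $Y'$ and use (6):

$$\|\sqrt L\,E^\top Y'\|_*^2\le L\cdot\frac{20J}{\sqrt{ms}}\cdot\frac{8Jm}{L^2}\le\Big(\frac J{160}\Big)^2.$$

Now $V_0=\sqrt L\,E^\top PY+\sqrt L\,E^\top Y'$, and the first summand has rank at most $\kappa$. If $\Pi$ projects onto its range, then

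$$\frac J{80}\le\operatorname{tr}(\Pi V_0)+\operatorname{tr}\big((I-\Pi)\sqrt L\,E^\top Y'\big)\le2\sqrt{\kappa J}+\frac J{160}.$$

Hence $\Phi_s(G^\top|_{\mathcal U})\ge\kappa\log2\ge J(\log2)/320^2$. By Lemma 9, (5), and Markov's inequality, this has probability at most $0.1$ when $c_0$ is small enough. Thus (4) has probability at most $0.3$. □

## C LOWER-BOUND PROOFS FOR LOGISTIC REGRESSION

### C.1 Proof of Lemma 5

Consider the vectors $e\in[-1,1]^p$ that are supported on the zero columns in $D$ and orthogonal to every vector multiplied by $A$. A vertex of this polytope has at least $p/2-p/4$ coordinates equal to $\pm1$. Fix such an $e$, so $\|e\|^2\ge p/4$.

For nonzero $w\perp\mathcal U$, define $A'=A+\sqrt K\,we^\top/\|w\|$. This design is admissible and produces the same transcript. By (S1), $\hat\ell$ is valid for $A'$.

Let $x$ be the optimum for $A$ and $D$, and put $\Delta=-A_D^\top H^{-1}w$. Both vanish on the zero columns. The vector

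$$x'=x+\Delta+\frac{\|w\|}{\sqrt K\|e\|^2}\,e$$

is supported on $D$ and satisfies $A'x'=Ax+A\Delta+w$. Smoothness and $x_D=A_D^\top\alpha$ give

$$\hat\ell\le\phi(D)-\alpha^\top w+\tfrac12\|A\Delta+w\|^2+\tfrac12\|\Delta\|^2+\frac{2\|w\|^2}{pK}\le\phi(D)-\alpha^\top w+\tfrac52w^\top H^{-1}w.$$

The last step uses $\|A\Delta+w\|^2+\|\Delta\|^2=w^\top H^{-1}w$ and $\|H\|\le1+pK/2\le pK$. The resulting inequality also holds for $w=0$.

Let $\alpha'$ be the $H$-orthogonal projection of $\alpha$ onto $\mathcal U$. Taking $w=H(\alpha-\alpha')/5$ gives $\hat\ell\le\phi(D)-\|\alpha-\alpha'\|_H^2/10$. □

### C.2 Proof of Lemma 7

Write $\mathbb E'$ for expectation over rare samples. We use Bonami's inequality (O'Donnell, 2014, Chapter 9): a polynomial $g$ of degree at most $r$ in independent uniform signs satisfies $\mathbb E'g^4\le9^r(\mathbb E'g^2)^2$.

For independent signs $\eta_1,\dots,\eta_r$, Taylor expansion gives

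$$c(t):=\mathbb E\big[\eta_1\cdots\eta_r\tanh(t(\eta_1+\dots+\eta_r))\big]=\tanh^{(r)}(0)\,t^r+O(t^{r+1}).$$

Every odd derivative of $\tanh$ at zero is nonzero. Set $\nu=10^{-3}$, and choose $\gamma$ so that $4\cdot9^rr\gamma^2\le\nu$ and $c$ has no zero in $(0,\gamma]$. Put $c_*=\min_{[\gamma/7,\gamma]}|c|$ and $C_1=10^6/c_*^2$. Choose $B_0\ge2d$ with $d/\sqrt{B_0-d}\le\nu c_*$.

Fix $i$, and let $D=I_i^c$ and $D_0=[B]\setminus I_i$. Let $(x,\alpha)$ and $(x^\circ,\alpha^\circ)$ be the optimal pairs for $D$ and $D_0$.

*Step 1.* Let $x(u)$ equal $u\sqrt B/(B-d)$ on $D_0$ and zero elsewhere. The margin $Ax(u)$ equals $u$ on common samples and $\gamma ug_i$ on rare samples, where

$$g_i=Z-\sum_{j\in I_i}\xi_j+\frac d{B-d}\sum_{j\in D_0}\xi_j,\qquad\mathbb E'g_i^2\le r+1.$$

Permutation symmetry and uniqueness imply $x^\circ=x(u)$ for some $u$. Its first-order condition is

$$(1-\mu)(1-\tanh u)=\frac{B}{B-d}\,u+\mu\gamma\,\mathbb E'[g_i\tanh(\gamma ug_i)].$$

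This forces $u>0$. The right side lies in $[u,3u]$ and the left side in $[(1-u)/2,1]$. Hence $1/7\le u\le1$.

The vector $w^\circ=\Psi^\top\alpha^\circ$ has coordinates $-\sqrt\mu\,\mathbb E'[\chi_l\tanh(\gamma ug_i)]$. If the last sum in $g_i$ is omitted, all coordinates except $l=i$ vanish, and that coordinate equals $a_i=\pm\sqrt\mu\,c(\gamma u)$. Thus $a_i^2\ge10^6\varepsilon$.

The omitted term has root mean square $d/\sqrt{B-d}$. Since $\tanh$ is $1$-Lipschitz, Bessel's inequality gives

$$\|w^\circ-a_ie_i\|\le\nu|a_i|. \tag{7}$$

*Step 2.* Every rare-sample margin $g$ is a mean-zero polynomial of degree at most $r$. Up to a constant, $F$ is therefore the sum of the common-sample loss, the ridge term, and $\mu\,\mathbb E'\log\cosh g$.

Over either mask, the sum of the first two terms is minimized by $x(u')$ for some $u'\in[0,1]$. Comparing with this point shows that the rare margins of both $x$ and $x^\circ$ satisfy

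$$\mathbb E'\log\cosh g\le\gamma^2(r+1)/2\le r\gamma^2.$$

If $\mathbb E'g^2=4r\gamma^2$, then $\log\cosh t\ge t^2/2-t^4/12$ and Bonami's inequality give $\mathbb E'\log\cosh g>r\gamma^2$. This expectation increases along rays from zero. Both margins, and every margin between them, thus satisfy $\mathbb E'g^2\le4r\gamma^2$.

*Step 3.* Let $\mathcal S$ be spanned by the common-sample indicator, the columns of $\Psi$, and the signs $\zeta_l,\xi_j$ restricted to rare samples. It contains every column of $A$. Let $P$ project onto $\mathcal S$. Let $N$ be the compression to $\mathcal S$ of multiplication by

$$\int_0^1\operatorname{sech}^2\big(Ax^\circ+t(Ax-Ax^\circ)\big)\,dt.$$

Then $P(\alpha-\alpha^\circ)=-N(Ax-Ax^\circ)$ and $0\prec N\preceq I$.

The operator $N$ preserves the common and rare parts of $\mathcal S$. For $v$ in the rare part and $g$ as in Step 2, Bonami's inequality gives $\mathbb E'v^2g^2\le\nu\,\mathbb E'v^2$. Since $\operatorname{sech}^2t\ge1-t^2$, we have $N\succeq(1-\nu)I$ on that part. Hence $\|(N^{-1}-I)\Psi\|\le2\nu$.

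*Step 4.* Put $w=\Psi^\top\alpha$ and $v=P(\alpha-\alpha^\circ)+\Psi w^\circ$, so $\Psi^\top v=w$. The optimality conditions and $A_{D_0}^\top\Psi=0$ give

$$Ax-Ax^\circ=A_{D_0}A_{D_0}^\top(\alpha-\alpha^\circ)+\Psi MM^\top w=A_DA_D^\top v.$$

Consequently,

$$(N^{-1}+A_DA_D^\top)\,v=N^{-1}\Psi w^\circ.$$

The operator on the left is at least $I$, so $\|v\|\le2\|w^\circ\|$. Applying $\Psi^\top$ yields

$$\|Ww-w^\circ\|=\|\Psi^\top(N^{-1}-I)(v-\Psi w^\circ)\|\le6\nu\|w^\circ\|.$$

With (7), this gives $\|Ww-a_ie_i\|\le8\nu|a_i|$. The lemma follows because $\|W^{-1}z\|_W\le\|z\|$. □

### C.3 Completing the lower bound

*Proof of the lower bound in Theorem 1.* Enlarge $B_0$ so that $B_0\ge\max\{5,1/c_0\}$. Choose a rational $\mu\in[C_1\varepsilon,2C_1\varepsilon]$. Let $B$ be the largest integer satisfying

$$B\le\frac K{4C_1\varepsilon},\qquad J=\binom Bd\le\frac p{20}.$$

For suitable $\varepsilon_0$ and $p_0$, we have $\mu\le1/2$, $J\ge B\ge B_0$, and $J=\Omega_d(\min\{p,(K/\varepsilon)^d\})$. Set

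$$L=\Big\lfloor\min\Big\{\frac p{20J},\ \Big(\frac{pK}{40J}\Big)^{1/3}\Big\}\Big\rfloor\ge1,\qquad q=\lfloor c_0JL\rfloor\in[1,p/4].$$

Take $m$ from Proposition 6 and construct the design of Section 4.2, with any fixed labels. It has at most

$$B+2JL(1+4L^2/K)\le p/2$$

nonzero columns. Each selector has squared norm at most $1+\mu B\le K$. The Gaussian columns are admissible whenever all columns of $G$ have squared norm at most $4m$. By the chi-square Chernoff bound, this fails with probability at most $me^{-0.8m}\le0.1$.

Suppose an algorithm meets (S1)–(S2) with $q$ products, and stop it after $q$ products on inadmissible inputs. Each product with $A$ can be simulated by one product with $M$. If its left span is $\mathcal U$, the simulation has left span $\Psi^\top\mathcal U$.

With probability at least $0.9\cdot2/3=0.6$, the design is admissible and all returned bounds are $\varepsilon$-accurate. For each mask $I_i^c$, Lemma 5 then provides $\alpha'\in\mathcal U$ with

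$$\|\Psi^\top(\alpha'-\alpha)\|_W^2\le\|\alpha'-\alpha\|_H^2\le10\varepsilon.$$

By Lemma 7, the vector $v_i=\Psi^\top\alpha'/a_i$ satisfies

$$\|v_i-W^{-1}e_i\|_W\le0.008+\sqrt{10^{-5}}<1/80.$$

This contradicts Proposition 6. Therefore

$$Q_d>c_0JL=\Omega\big(\min\{p,\ J^{2/3}(pK)^{1/3}\}\big),$$

which gives (2). □

*Proof of Corollary 2.* Only the root and the heavy members of the pool need solving. There are $O_\varepsilon(\min\{b,K\})$ such nodes, and each takes $O_\varepsilon(\tau)$ accepted steps from $(0,0)$. Choose $\tau=(pK/\min\{b,K\})^{1/3}$, or read the design if that is cheaper.

The preceding lower-bound proof uses only the selector exclusions. Apply it with $d=1$, impose the additional restriction $B\le b$, and place the selectors in the pool. □
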